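# From Offline Dynamic Programs to Online Delivery Time Slot Pricing with Hard Time Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the pricing of delivery time slots when the terminal cost comes from a routing problem and no promised window may be missed. We show that any dynamic program that computes a monotone delivery cost offline, by recursively splitting the set of customers, can be converted into an online pricing policy. Demand may follow any choice model in which closing a slot does not reduce demand for the others, including the multinomial logit model. Relative to the optimal online policy, the expected loss is at most $\varepsilon(N^*+1)+\delta\Lambda$ times the largest revenue of one order. Here $N^*$ is the expected number of orders under the optimal policy and $\Lambda$ is the expected number of visitors. For fixed $\varepsilon,\delta>0$ and a fixed number of slots, the conversion takes randomised polynomial time. For $\delta=0$ it takes quasi-polynomial time, which is necessary for general programs under the gap exponential time hypothesis. For a fixed number of slots, we deduce the same guarantees for vehicle routing costs with hard windows, both in the plane with boundedly many vans per neighbourhood and on road networks of bounded treewidth with a fixed fleet.

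**Keywords:** Dynamic programming, Revenue management, Vehicle routing, Approximation schemes

## 1. Introduction

An online grocer promises each customer a delivery window before it knows who else will order. Whether the promise is profitable depends on routes that are planned only after booking has closed. Delivery charges and slot closures allow the grocer to steer customers towards combinations of orders that are cheap to serve (Campbell and Savelsbergh, 2006; Asdemir et al., 2009; Yang et al., 2016).

The optimal prices solve a dynamic program (DP) whose state lists the location and slot of every accepted order. Its state space is exponentially large, and evaluating its terminal cost is NP-hard. Yang and Strauss (2017) and Lebedev et al. (2019) therefore divide the service area into independent sub-areas and replace the routing cost by a function of the number of orders per slot. Within that model, Lebedev et al. (2019) study the fixed point and the concavity of the value function as a basis for approximating it, and Lebedev et al. (2020) develop a cutting plane method. This leaves open how close a computable policy can come to the optimum of the original problem. Methods that retain the routing problem are generally assessed by experiment (Fleckenstein et al., 2024; Lischka et al., 2026).

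In this paper, we obtain such a guarantee from the structure of the *offline* problem. Suppose that the cost of a known list of orders is computed by a DP that repeatedly splits the customers into disjoint groups. Theorem 1 converts any such DP into a near-optimal online policy. It needs no convexity and no geometry, and arrival rates may vary arbitrarily in time. The policy controls small groups of customers independently, as the sub-area model does. However, the groups and the conditions at their boundaries are now selected by the algorithm.

The conversion preserves feasibility exactly. Theorem 2 uses this to treat vehicle routing costs without lateness, extra vehicles or extra speed, for a fixed number of slots and under the geometric restrictions of Assumption 3. Theorem 3 gives conditional lower bounds on the running times.

The closest results we know are of two kinds. For deterministic routing, Chen and Har-Peled (2008) and Gottlieb et al. (2022) give approximation schemes for Euclidean orienteering with a hard length limit. For online decisions, Fu et al. (2018) approximate a class of stochastic DPs with small internal state, and Anari et al. (2019) approximate the optimal online policy under laminar capacity constraints of constant depth. Papadimitriou et al. (2021) show that the optimal online matching policy is PSPACE-hard to approximate within some constant. A polynomial offline algorithm is therefore not sufficient in itself. We know of no earlier conversion that applies to arbitrary offline DPs of the above form. The sources of the individual techniques are given where we use them.

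Section 2 formulates the problem and Section 3 states the results. Section 4 proves them, with two lemmas deferred to the Appendix. Section 5 gives a small example and Section 6 concludes.

*Notation:* Logarithms are natural and $u^+:=\max\{u,0\}$. For a set of orders $x$ and a set of customers $B$, we write $x|_B$ for the orders in $x$ placed by customers in $B$. The minimum of an empty set is $\infty$.

## 2. Revenue Management Problem Formulation

### 2.1. Problem Statement

Bookings are taken in periods $t\in T:=\{1,\dots,\bar t\}$ for slots $s\in S:=\{1,\dots,\bar s\}$. The finite set $A$ of potential customers is partitioned into sets $A_t$, $t\in T$. In period $t$ at most one customer arrives, namely $a\in A_t$ with probability $\lambda_a$, independently of other periods. An address from which bookings can come at any time is represented by one customer per period. We put $\Lambda:=\sum_a\lambda_a$.

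An arriving customer $a$ is quoted charges $d\in([\underline d,\bar d]\cup\{\infty\})^{\bar s}$, where $d_s=\infty$ closes slot $s$. With probability $\Pi_{a,s}(d)$ she places the order $(a,s)$, which earns $r_a+d_s$ and cannot be cancelled. With the remaining probability she leaves. Let $\bar r:=\max_a r_a+\bar d$, which we take to be positive.

**Assumption 1.** Closed slots are never chosen. Closing a slot, with the other charges unchanged, does not decrease the choice probability of any other slot.

This holds for every random utility model. In particular, it holds for the multinomial logit model

$$\Pi_{a,s}(d)=\frac{\exp(\beta_{a,s}+\beta_d d_s)}{1+\sum_{k\in S}\exp(\beta_{a,k}+\beta_d d_k)},\qquad \beta_d<0 .$$

A *book* is a set of orders containing at most one order per customer. Delivering the final book $x$ costs $C(x)\in[0,\infty]$, and $x$ is *feasible* if $C(x)<\infty$.

**Assumption 2.** We have $C(\emptyset)=0$, and $C(y)\le C(x)$ whenever $y\subseteq x$.

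### 2.2. Dynamic Programming Formulation

For opportunity costs $\gamma\in[0,\infty]^{\bar s}$, define

$$\Phi_a(\gamma):=\max_d\sum_{s:\,d_s<\infty}\Pi_{a,s}(d)\,(r_a+d_s-\gamma_s),$$

where slots with $\gamma_s=\infty$ must be closed. We suppose that the maximum is attained. The value function equals $-\infty$ on infeasible books. On feasible books consisting of orders placed before period $t$, it satisfies

$$V_t(x)=V_{t+1}(x)+\sum_{a\in A_t}\lambda_a\,\Phi_a\Big(\big(V_{t+1}(x)-V_{t+1}(x\cup\{(a,s)\})\big)_{s\in S}\Big),\qquad V_{\bar t+1}=-C. \tag{1}$$

Then $V_1(\emptyset)$ is the largest expected profit of any policy, including randomised and history-dependent ones. We fix a deterministic optimal policy $\pi^*$ given by (1) and denote its expected number of orders by $N^*$.

A policy that starts from a larger book can be imitated from a smaller one. By Assumption 2, the opportunity costs in (1) are therefore non-negative. Since all slots may be closed,

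$$0\le \Phi_a\le\bar r. \tag{2}$$

We write $n:=|A|+\bar s+\bar t$, to which the size of the road network is added when there is one. Running times count real arithmetic operations, random draws and solutions of the single-customer problem $\Phi_a$ as unit steps. Under logit demand, the last of these is a scalar problem, since $\Phi_a(\gamma)$ is the unique root $u$ of

$$u=\sum_s\max_{d_s\in[\underline d,\bar d]}e^{\beta_{a,s}+\beta_dd_s}(r_a+d_s-\gamma_s-u)^+ .$$

## 3. Approximation and Hardness Results

### 3.1. General Cost Result

We first specify what we mean by an offline DP. The definition is a version of the hypergraph model of Martin et al. (1990) and of the decomposable circuits of Darwiche (2001).

**Definition 1.** A *program* $\mathcal P$ is a finite set of nodes, one of which is the root. Each node $v$ has a non-empty *scope* $A(v)\subseteq A$ and a list of rules. Each rule has a non-negative cost and is of one of two kinds:

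- a *terminal rule* produces at most one order, whose customer lies in $A(v)$;
- a *split rule* names two children whose scopes are disjoint subsets of $A(v)$.

A *derivation* from $v$ is the tree obtained by choosing a rule of $v$ and, for a split rule, derivations from both children. Its book consists of the orders produced, and its cost is the sum of its rule costs. We let $C_{\mathcal P}(x)$ be the least cost of a derivation from the root whose book contains $x$. The size $|\mathcal P|$ is the total number of nodes and rules.

Nodes correspond to the entries of a DP table and rules to its transitions. Scopes shrink strictly along split rules, so one bottom-up pass computes $C_{\mathcal P}(x)$ and a derivation attaining it. We allow the program to omit a small fraction of the orders.

**Definition 2.** A program is *$\alpha$-accurate* if $C\le C_{\mathcal P}$ and every feasible book $x$ contains a book $y$ with $|y|\ge(1-\alpha)|x|$ and $C_{\mathcal P}(y)\le C(x)$.

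A policy is *$(\varepsilon,\delta)$-optimal* if its book is always feasible and its expected profit is at least

$$V_1(\emptyset)-\bar r\,\big[\varepsilon(N^*+1)+\delta\Lambda\big]. \tag{3}$$

The running time of a policy includes both preprocessing and the online computation of prices.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $\varepsilon\in(0,1]$, and let an $(\varepsilon/10)^3$-accurate program $\mathcal P$ be given.*

*(i) For every $\delta\in(0,1]$, a randomised algorithm returns a policy that is always feasible and is $(\varepsilon,\delta)$-optimal with probability at least $0.99$. The running time is*
$$n^{O(1)}\,(|\mathcal P|/\varepsilon)^{O(\varepsilon^{-2}\log(2\bar s/\delta))}.$$

*(ii) A deterministic algorithm returns an $(\varepsilon,0)$-optimal policy with running time $(|\mathcal P|/\varepsilon)^{O(\varepsilon^{-2}\log n)}$.*

*Both guarantees hold even if the policy is charged the computable cost $C_{\mathcal P}$ in place of $C$.*

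For fixed $\varepsilon$, $\delta$ and $\bar s$, part (i) says that pricing under uncertainty takes only polynomially more work than running the offline DP. The reason is that a derivation can be cut into pieces with $O(\log|\mathcal P|)$ orders each, and the cuts can be described with very little information per order. We show that such a description can be fixed before booking opens at the cost of few orders. Once it is fixed, the pieces no longer interact.

### 3.2. Hard Time Window Result

Now give each customer a location in a metric space, where $\operatorname{dist}$ denotes travel time. Service of an order in slot $s$ must start in the window $[e_s,l_s]$ and lasts $\sigma\ge0$. Windows may overlap and waiting is permitted.

Each van has a depot, a limit on its number of orders and a non-empty *territory*, which is the set of customers it may serve. It leaves its depot at or after time $0$ and returns by the end of the day. A plan costs $c_0\ge0$ per van used and $c_1\ge0$ per unit of travel. Let $C(x)$ be the least cost of a plan that delivers $x$. The triangle inequality implies Assumption 2.

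**Assumption 3.** For a constant $K$, one of the following holds.

(a) The metric is the Euclidean plane. For some given $\Delta>0$, every territory has diameter at most $\Delta$, and every axis-parallel square of side $\Delta$ meets at most $K$ territories.

(b) The metric is the shortest path metric of an undirected road network of treewidth at most $K$, and there are at most $K$ vans.

Case (a) includes any fleet of at most $K$ unrestricted vans. It also includes arbitrarily large fleets in which each van belongs to a sub-area of a square grid and may help in nearby sub-areas.

**Theorem 2.** *Fix $\varepsilon\in(0,1]$, $K$ and $\bar s$, and let Assumptions 1 and 3 hold. For every $\delta\in(0,1]$, a randomised algorithm with running time $n^{O(\log(2/\delta))}$ returns a policy that is $(\varepsilon,\delta)$-optimal with probability at least $0.99$. A deterministic algorithm with running time $n^{O(\log n)}$ returns an $(\varepsilon,0)$-optimal policy. Both also compute the delivery routes, and these always meet every window and every fleet constraint.*

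The benchmark $\pi^*$ may postpone all routing decisions until booking closes and then solve the routing problem exactly. Since $N^*\le\Lambda$, Theorem 2 gives a randomised polynomial-time approximation scheme, in the usual multiplicative sense, for instances with $V_1(\emptyset)\ge c\,\bar r(\Lambda+1)$ and fixed $c>0$. If only $V_1(\emptyset)\ge c\,\bar r(N^*+1)$, it gives a quasi-polynomial one.

### 3.3. Hardness Result

We use the randomised gap exponential time hypothesis (Gap-ETH) of Dinur (2016) and Manurangsi and Raghavendra (2017), in its bounded-occurrence form. Consider 3-CNF formulas with $\nu$ variables, each occurring in between $1$ and $\Gamma$ clauses. The hypothesis states that, for some constants $\Gamma$ and $\xi>0$, no randomised algorithm with running time $2^{o(\nu)}$ distinguishes satisfiable formulas from those in which every assignment violates at least a fraction $\xi$ of the clauses.

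**Theorem 3.** *There is a constant $\varepsilon_0>0$ for which the following hold for algorithms with success probability at least $0.99$.*

*(i) Assume Gap-ETH. In the setting of Theorem 1, with a $0$-accurate program and $\bar n:=n+|\mathcal P|$, running time $\bar n^{o(\log\bar n)}$ does not suffice for $(\varepsilon_0,0)$-optimality, even if $\bar s=1$. If $\bar s$ is unrestricted, it does not suffice for $(\varepsilon_0,\varepsilon_0)$-optimality.*

*(ii) Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. In the setting of Theorem 2 with $\bar s$ unrestricted, polynomial time does not suffice for $(\varepsilon_0,\varepsilon_0)$-optimality, even with one van and two locations.*

Part (i) matches Theorem 1(ii) up to a constant factor in the exponent. It concerns general programs, and we do not claim it for planar routing. Both parts use deterministic choice models that satisfy Assumption 1.

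## 4. Proofs of Main Results

### 4.1. Proof of General Cost Theorem

Choose the monetary unit so that $\bar r=1$, and set

$$\eta:=\varepsilon/10,\qquad \alpha:=\eta^3,\qquad m:=\big\lceil 3\eta^{-2}\log(4|\mathcal P|/\eta^2)\big\rceil .$$

**Zones and blueprints.** A *zone* $z$ is of one of two kinds.

- It may be a node $v$. Then $A_z:=A(v)$, and a $z$-derivation is a derivation from $v$.
- It may be a pair $(v,\rho)$, where $\rho$ is a split rule, of any node, with children $v_1,v_2$. Then $A_z:=A(v)\setminus(A(v_1)\cup A(v_2))$. A $z$-derivation is a derivation from $v$ that applies $\rho$ and leaves its two children unexpanded.

We only consider zones that have a $z$-derivation. There are at most $|\mathcal P|^2$ of them. For a book $y$ on $A_z$ with $|y|\le m$, let $C_z(y)$ be the least cost of a $z$-derivation whose book contains $y$. Put $C_z(y):=\infty$ if $|y|>m$.

The function $C_z$ is monotone and finite at $\emptyset$. It is evaluated by one bottom-up pass that stores, at each node $u$, the least cost of covering $y|_{A(u)}$ with and without the unexpanded rule.

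A *blueprint* at $v$ is either the single zone $v$, or a zone $(v,\rho)$ together with blueprints at the two children of $\rho$. Unless stated otherwise, blueprints start at the root. A blueprint $b$ is determined by a full binary tree with a split rule at each of its $k(b)$ internal vertices. Hence at most $(4|\mathcal P|)^k$ blueprints have $k(b)=k$.

The sets $A_z$, $z\in b$, are disjoint. Define

$$C_b(x):=\sum_{z\in b}C_z(x|_{A_z})$$

if all customers of $x$ lie in these sets, and $C_b(x):=\infty$ otherwise. Joining the $z$-derivations gives a derivation from the root, so

$$C\le C_{\mathcal P}\le C_b. \tag{4}$$

Let $W_z$ be the optimal expected profit with customers $A_z$ and terminal cost $C_z$. An order changes the book of only one zone. The sum of the zones' value functions therefore solves (1) with terminal cost $C_b$, and the optimal expected profit under $C_b$ is

$$W(b):=\sum_{z\in b}W_z .$$

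**Lemma 4.** *If $C_{\mathcal P}(y)<\infty$, some blueprint $b$ satisfies $C_b(y)\le C_{\mathcal P}(y)$ and $k(b)\le3|y|/m$.*

*Proof.* Take a cheapest derivation covering $y$. Let the weight of a subtree be the number of orders of $y$ that it produces, and call the subtree heavy if its weight exceeds $m$. We process subtrees recursively, starting with the whole tree.

A subtree that is not heavy becomes a single zone. In a heavy subtree with top node $v$, choose a deepest vertex $u$ such that the weight outside the subtree of $u$ is less than $m$. The subtree of $u$ has weight at least two, so $u$ applies a split rule $\rho$. Form the zone $(v,\rho)$ and process the subtrees of the two children.

Each zone receives at most $m$ orders of $y$. These belong to $A_z$, because different branches of a derivation have disjoint scopes. Thus $C_b(y)\le C_{\mathcal P}(y)$.

It remains to count the heavy subtrees processed. Those with no heavy successor are disjoint, so there are at most $|y|/m$ of them. Those with two heavy successors are no more numerous. A subtree with exactly one heavy successor has at least $m$ orders outside that successor, by the choice of $u$. These sets of orders are disjoint for different subtrees, which gives at most $|y|/m$ more. ∎

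The blueprint in Lemma 4 depends on the final book. The main step is to show that it can be chosen in advance. The proof adapts the sequential coupling of Marton (1986), with an estimate that depends on the number of orders and not on the number of periods.

**Proposition 5.** *Some blueprint satisfies $W(b)\ge V_1(\emptyset)-3\eta N^*-2\eta$.*

*Proof.* Let $x$ be the final book of $\pi^*$. It determines the sequence of orders and their charges. Use Definition 2 and Lemma 4 to choose a book $y(x)\subseteq x$ and a blueprint $b(x)$ with

$$|x\setminus y(x)|\le\alpha|x|,\qquad C_{b(x)}(y(x))\le C(x),\qquad k(b(x))\le3|x|/m. \tag{5}$$

*Step 1: the blueprint has small entropy.* Put $\theta_b:=\Pr(b(x)=b)$ and $\mu_b:=(4|\mathcal P|/\eta^2)^{-k(b)}$. Our count of blueprints gives $\sum_b\mu_b\le(1-\eta^2)^{-1}$. By Gibbs' inequality, (5) and the choice of $m$,

$$\sum_b\theta_b\log\frac1{\theta_b}\le\sum_b\theta_b\log\frac1{\mu_b}+\log\sum_b\mu_b\le\eta^2(N^*+2). \tag{6}$$

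*Step 2: conditioning changes few orders.* Record the outcome of period $t$ as $\omega_t=0$ if no order is placed. An order $(a,s)$ is recorded as $(a,s,+)$ if it belongs to $y(x)$, and as $(a,s,-)$ otherwise.

Fix $b$ with $\theta_b>0$. Let $\mathbb Q$ be the law of $\omega$ given $b(x)=b$, and let $N_b:=\mathbb E_{\mathbb Q}|x|$. Let $\mathbb P$ be the law obtained by running $\pi^*$ and giving each order the sign $-$ independently with probability $\alpha$. On the support of $\mathbb Q$,

$$\frac{\mathbb Q(\omega)}{\mathbb P(\omega)}=\theta_b^{-1}\,\alpha^{-|x\setminus y(x)|}(1-\alpha)^{-|y(x)|}.$$

Since $\eta\le1/10$, we have $\alpha(\log(1/\alpha)+2)\le\eta^2$. The relative entropy therefore satisfies

$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le\log(1/\theta_b)+\eta^2N_b. \tag{7}$$

Write $q_t$ and $p_t$ for the conditional laws of $\omega_t$ given $\omega_1,\dots,\omega_{t-1}$ under $\mathbb Q$ and $\mathbb P$. The function $\psi(q,p):=q\log(q/p)-q+p$ is non-negative, and it is at least $(q-p)^2/(2q)$ when $q>p$. Hence

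$$(q-p)^+\le\eta q/2+\psi(q,p)/\eta .$$

Summing $\psi$ over all outcomes gives $\mathrm{KL}(q_t\|p_t)$. The chain rule for relative entropy now yields

$$\mathbb E_{\mathbb Q}\sum_t\sum_{a,s}\big(q_t(a,s,+)-p_t(a,s,+)\big)^+\le\frac\eta2N_b+\frac1\eta\,\mathrm{KL}(\mathbb Q\,\|\,\mathbb P). \tag{8}$$

*Step 3: demand can be reduced at unchanged prices.* Given charges $d$, any target probabilities $f_s\in[0,\Pi_{a,s}(d)]$ can be attained by closing a random set of slots. This is known as sub-assortment sampling (Feng et al., 2024), and it can be seen as follows. Let a clock run from $0$ to $1$, and keep slot $s$ open until the time integral of its choice probability reaches $f_s$. By Assumption 1 the integrand is at least $\Pi_{a,s}(d)$ while $s$ is open, so the target is reached by time $1$. Offer the slots that are open at a uniformly random clock time.

*Step 4: a policy for $b$.* The policy maintains a simulated history $\omega$. In period $t$ it uses the charges that $\pi^*$ would quote after that history. By Step 3, it can close slots so that the real order $(a,s)$ occurs with probability

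$$\min\{p_t(a,s,+),\,q_t(a,s,+)\}.$$

If this order occurs, the policy sets $\omega_t=(a,s,+)$. If no real order occurs, it draws $\omega_t$ from the remaining mass of $q_t$, normalised to one. The simulated history then has law $\mathbb Q$.

Let $x$ be the simulated book. The real book is contained in $y(x)$, so by (5) its cost under $C_b$ is at most $C(x)$. Each real order earns the same revenue as its simulated copy. The simulated orders without a real counterpart are those with sign $-$, together with those whose expected number is the left-hand side of (8). Each is worth at most $1$. By (7) and (8),

$$W(b)\ge\mathbb E[\text{profit of }\pi^*\mid b(x)=b]-\Big(\alpha+\frac{3\eta}2\Big)N_b-\frac1\eta\log\frac1{\theta_b}.$$

Averaging with weights $\theta_b$ and using (6) gives $\sum_b\theta_bW(b)\ge V_1(\emptyset)-3\eta N^*-2\eta$. ∎

**Finding the blueprint.** The largest value of a blueprint at $v$ satisfies

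$$U(v)=\max\Big\{W_v,\ \max_{\rho}\big[W_{(v,\rho)}+U(v_1)+U(v_2)\big]\Big\}, \tag{9}$$

where $v_1,v_2$ are the children of $\rho$ and missing zones have value $-\infty$. A zone has at most $(|A|\bar s+1)^m$ feasible books, so (1) can be solved exactly in every zone. We then solve (9) and run the optimal policies of the selected zones. Together with (4) and Proposition 5, this proves part (ii).

For part (i), we solve the zones from simulated booking horizons. Put $\Lambda_z:=\sum_{a\in A_z}\lambda_a$ and $\kappa:=\delta/4$. The next lemma is proved in Appendix A.

**Lemma 6.** *Suppose that $\eta/|A|\le\Lambda_z\le m/\kappa$. A randomised algorithm with running time $(n|\mathcal P|)^{O(1)}(\bar s/\kappa)^{O(m)}$ returns a number $\hat W_z$ and a policy for zone $z$ that always keeps $C_z$ finite. With probability at least $1-3e^{-2m}$, this number and the policy's expected profit $J_z$ satisfy*

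$$\hat W_z\ge W_z-2\kappa\Lambda_z,\qquad J_z\ge\hat W_z-2\kappa\Lambda_z. \tag{10}$$

In all other zones we close every slot and put $\hat W_z=J_z=-C_z(\emptyset)$. This loses at most $\min\{m,\Lambda_z\}$. If $\Lambda_z>m/\kappa$, the loss is at most $\kappa\Lambda_z$. A blueprint has at most $|A|$ zones with $A_z\neq\emptyset$, so its zones with $\Lambda_z<\eta/|A|$ lose at most $\eta$ in total.

With probability at least $1-3|\mathcal P|^2e^{-2m}\ge0.99$, (10) holds in all sampled zones. Solve (9) with $\hat W_z$ in place of $W_z$, and call the result $\hat b$. Then

$$\sum_{z\in\hat b}J_z\ \ge\ \max_b\sum_{z\in b}\hat W_z-2\kappa\Lambda\ \ge\ \max_bW(b)-\eta-4\kappa\Lambda\ \ge\ V_1(\emptyset)-3\eta(N^*+1)-\delta\Lambda .$$

By (4), the combined policy is feasible and satisfies (3), also under $C_{\mathcal P}$. Substituting the value of $m$ gives the running time. ∎

### 4.2. Proof of Hard Time Window Theorem

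By Theorem 1, it suffices to construct in polynomial time, for each fixed $\alpha\in(0,1)$, an $\alpha$-accurate program whose derivations are delivery plans. We first do so for at most $K$ vans.

The *excess* of a path is its length minus the distance between its endpoints (Blum et al., 2007). A *run* of a path in a set $R\subseteq A$ is a maximal block of consecutive interior stops whose customers lie in $R$. A *hierarchy* is a recursive partition of $A$ into two non-empty parts at a time, ending in singletons. The following lemma is proved in Appendix B.

**Lemma 7.** *Fix $p\in\mathbb N$ and $\zeta>0$. In the plane, or on a network of bounded treewidth, there are a constant $w$ and a family $\mathcal R$ of subsets of $A$, computable in polynomial time, with the following property. For any set of at most $p$ paths through customers, there is a hierarchy with all members in $\mathcal R$ and a reordering of the interior of each path, such that each excess grows by a factor of at most $1+\zeta$ and each path has at most $w$ runs in each member.*

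We apply the lemma with

$$h:=\lceil1/\alpha\rceil,\qquad p:=K(4\bar s+1)(h+1),\qquad \zeta:=1/(2h).$$

**Skeletons.** A *skeleton* gives each van a possibly empty sequence of orders from its territory, called *anchors*. There are at most $p$ anchors, and their customers are distinct. Two consecutive anchors $u,v$ of a van form a *leg* $\ell$. The reduced length of a move from $a$ to $a'$ on this leg is

$$\operatorname{dist}(a,a')+\operatorname{dist}(u,a)-\operatorname{dist}(u,a')\ \ge0. \tag{11}$$

Along any path from $u$ to $v$, the reduced lengths sum to the excess. For each leg, the skeleton also specifies:

- a number $n_\ell\le n$ of interior orders and a set $S_\ell\subseteq S$ of permitted slots;
- a unit $g_\ell$, equal either to $1$ or to a positive value of (11) divided by $2hn$;
- an integer allowance $E_\ell\in[0,4hn^2]$.

There are polynomially many skeletons. The *weight* of a move is its reduced length divided by $g_\ell$ and rounded up. A *completion* inserts into each leg $n_\ell$ orders from the van's territory, with slots in $S_\ell$, so that the leg has total weight at most $E_\ell$. No customer may be used twice.

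A skeleton is *safe* if two conditions hold. First, its anchors and the numbers $n_\ell$ respect the load limits. Second, the anchors admit service start times $\tau$ in their windows, compatible with the trips from and to the depots, such that each leg satisfies

$$\tau_v\ge\tau_u+\sigma(n_\ell+1)+\operatorname{dist}(u,v)+g_\ell E_\ell,\qquad [\tau_u,\tau_v]\subseteq[e_s,l_s]\ \text{ for all }s\in S_\ell. \tag{12}$$

This is checked by computing earliest start times. Every completion of a safe skeleton is a feasible plan.

**The program.** A node consists of a safe skeleton, a scope $R\in\mathcal R$ and a summary for each leg. The summary lists at most $w$ runs by their first and last customers. It also records their total number of orders, at most $n_\ell$, and the total weight of the moves within them, at most $E_\ell$.

Terminal rules have scope $\{a\}$ and cost zero. If $a$ is the customer of an anchor, the rule produces that anchor and all summaries are empty. Otherwise there are two possibilities. The rule may produce nothing, with empty summaries. Or it may produce an order $(a,s)$ permitted on some leg, whose summary is then the single run $a$, while the other summaries are empty.

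A split rule keeps the skeleton and partitions $R$ into two members of $\mathcal R$. On each leg, it concatenates the children's runs into the parent's runs, using each exactly once. Counts and weights add up, including the weights of the new moves. The cost is $c_1$ times the length of the new moves.

A node with scope $A$ is *final* if each leg has at most one run, contains $n_\ell$ orders, and has weight at most $E_\ell$ after being joined to its anchors. The root receives all rules of all final nodes. Their costs are increased by the cost of these last moves, of the depot trips and of the vans used.

The program has polynomial size. Every derivation from the root describes a completion of a safe skeleton and has the cost of that plan. Hence $C\le C_{\mathcal P}$.

**Accuracy.** We obtain slack by emptying the leg of largest excess, an idea of Chen and Har-Peled (2008).

Take an optimal plan for a feasible book $x$. The window endpoints divide the time axis into at most $4\bar s+1$ points and open intervals. Group the stops of each van according to the cell in which their service starts. The time between the first and last service starts of a group then lies in the window of every order in that group.

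In a group with at most $h+1$ orders, all orders become anchors. In a larger group, choose $h+1$ anchors, including the first and last order, so that the others are spread as evenly as possible over $h$ legs. Let the excesses of these legs be $\mathcal E_1,\dots,\mathcal E_h$, and delete the interior orders of a leg with largest excess. This deletes at most a fraction $1/h\le\alpha$ of the group. Let $y$ be the book that remains.

Legs without interior orders receive $S_\ell=\emptyset$, $g_\ell=1$ and $E_\ell=0$. Reorder the other legs by Lemma 7, and let $S_\ell$ be the set of slots occurring in their group. If $\mathcal E_\ell=0$, put $g_\ell=1$. Otherwise let $g_\ell$ be the largest reduced length of a move in the original leg, divided by $2hn$. A leg has fewer than $n$ moves, so in this case

$$ng_\ell\le\mathcal E_\ell/(2h),\qquad \mathcal E_\ell\le2hn^2g_\ell .$$

Let $E_\ell$ be the weight of the reordered leg, which is zero if $\mathcal E_\ell=0$. In both cases,

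$$g_\ell E_\ell\le(1+1/h)\,\mathcal E_\ell,\qquad E_\ell\le4hn^2 .$$

The emptied leg had the largest excess in its group. Summing over the legs of a group therefore gives $\sum_\ell g_\ell E_\ell\le\sum_{\ell=1}^h\mathcal E_\ell$.

Consequently, the first and last anchors of each group can keep their original start times, and the other anchors can be scheduled between them in accordance with (12). The skeleton is thus safe, and total travel has not increased. Recording the runs in each member of the hierarchy gives a derivation of the new plan. Hence $C_{\mathcal P}(y)\le C(x)$.

**Larger fleets.** For the general case of Assumption 3(a), we use the shifting method of Hochbaum and Maass (1985). Let $j:=\lceil4/\alpha\rceil$. Consider the $j$ grids of half-open squares of side $j\Delta$ with offsets $(i\Delta,i\Delta)$, $0\le i<j$. A territory is divided by at most two of these grids. For any plan, there is therefore a grid in which the vans with divided territories carry at most a fraction $\alpha/2$ of the orders.

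Each square contains at most $Kj^2$ whole territories. For every square that contains customers, build an $\alpha/2$-accurate program for those customers and those vans. Combine the programs of one grid by split rules of cost zero. Finally, give a common root the rules of the roots of all $j$ grids. The result is $\alpha$-accurate and has polynomial size. ∎

### 4.3. Proof of Hardness Theorem

In both parts, every order earns $1$ and $\underline d=\bar d=0$, so the policy only decides which slots to open.

**Part (i).** Take a formula as in Gap-ETH, with $\nu$ variables and $M$ clauses. As in other quasi-polynomial lower bounds (Aaronson et al., 2014), we work with blocks of about $\sqrt\nu$ variables. Let $k:=\lceil\sqrt\nu\rceil$, and divide the variables into $k$ blocks of size at most $k$.

On the set of clauses, construct a regular graph of constant degree $Q$ whose transition matrix has all non-trivial eigenvalues in $[-\frac12,\frac12]$. This takes polynomial time for all sufficiently large $M$ (Alon, 2021). A string in $\{1,\dots,Q\}^k$ describes a walk of $k$ steps from a fixed clause. A uniformly random walk avoids a given fraction $\beta$ of the clauses with probability at most

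$$\sqrt M\,(1-\beta/2)^{k-1}. \tag{13}$$

Indeed, the transition matrix restricted to the other clauses has norm at most $1-\beta/2$; see Hoory et al. (2006) for this method.

Booking has two phases, and every customer orders if the single slot is open.

1. For each block and each assignment of that block, one customer arrives with certainty in a period of her own.
2. In each of $k$ further periods, one of $Q$ customers arrives uniformly at random.

A book has cost zero if it can be extended to consist of exactly one assignment per block and one symbol per period of the second phase, such that all clauses on the resulting walk are satisfied. Every other book is infeasible. We may suppose that the empty book is feasible, since otherwise the formula is unsatisfiable.

This cost has a $0$-accurate program of size $2^{O(k)}$. At the root, choose a walk and satisfying values for the $O(k)$ variables of its clauses. A chain of split rules then separates the $k$ blocks and the $k$ periods. Their terminal rules produce any order consistent with the choice at the root. Thus $\bar n=2^{O(k)}$.

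If the formula is satisfiable, a policy can accept a satisfying assignment and then every customer of the second phase. Hence $V_1(\emptyset)=N^*=2k$.

Now suppose that every assignment violates at least $\xi M$ clauses, and let $\varepsilon_1>0$ be a sufficiently small constant. Consider a feasible policy at the end of the first phase. If more than $\varepsilon_1k$ blocks are unassigned, it has already lost $\varepsilon_1k$ of the $2k$ orders. Otherwise, the unassigned variables occur in at most $\varepsilon_1k^2\Gamma\le\xi M/2$ clauses. At least $\xi M/2$ clauses are then violated by every extension.

To accept all but $\varepsilon_1k$ customers in the second phase, the random string must be within Hamming distance $\varepsilon_1k$ of a string whose walk avoids those clauses. By (13), this has probability at most

$$(eQ/\varepsilon_1)^{\varepsilon_1k}\sqrt M\,(1-\xi/4)^{k-1},$$

which is at most $1/2$ for large $k$. Thus $V_1(\emptyset)\le2k-\varepsilon_1k/2$.

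Take $\varepsilon_0\le\varepsilon_1/20$. A constant number of simulations of an $(\varepsilon_0,0)$-optimal policy distinguishes the two cases. Running time $\bar n^{o(\log\bar n)}=2^{o(\nu)}$ would therefore contradict Gap-ETH.

If $\bar s$ is unrestricted, represent each block by one customer and its assignments by slots. Every customer takes the lowest-numbered open slot, and only slot $1$ is feasible in the second phase. Now $\Lambda=2k$, so an $(\varepsilon_0,\varepsilon_0)$-optimal policy loses at most $5\varepsilon_0k\le\varepsilon_1k/4$. The same argument applies.

**Part (ii).** Take a graph with vertices $1,\dots,\bar s$ and $M$ edges. Use two locations at distance $1$, with the depot at one of them. Set $\sigma=c_0=c_1=0$, and let the day length and the load limit be non-binding. Slot $i$ has the window $[2i,2i+\frac12]$.

For each edge $\{i,j\}$, one customer at each location arrives with certainty. She takes the lowest-numbered open slot among $i$ and $j$, and leaves if both are closed.

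The van can serve only one location per slot, and every assignment of slots to locations is feasible. Under such an assignment, both customers of an edge can be served if the edge is cut, and exactly one otherwise. Hence $V_1(\emptyset)$ equals $M$ plus the size of a maximum cut, and $\Lambda=2M$.

Simulating an $(\varepsilon_0,\varepsilon_0)$-optimal policy estimates the maximum cut within $O(\varepsilon_0M)$. The maximum cut has at least $M/2$ edges, and approximating its size within any constant ratio above $16/17$ is NP-hard (Håstad, 2001). For small $\varepsilon_0$, the claim follows. ∎

## 5. Illustrative Example

Two villages lie on opposite sides of a depot, each at distance $1$. There is one van and one slot with window $[1,2]$, so only one village can be served. Service times and costs are zero. In each period a customer arrives from either village with probability $1/2$. She orders if the slot is open, which earns $1$.

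A $0$-accurate program of size $O(\bar t)$ selects a village at its root and then splits off that village's customers one at a time. The optimal online policy accepts the first customer and afterwards serves only her village. Thus $V_1(\emptyset)=(\bar t+1)/2$.

We follow the proof of Proposition 5, where no signs are needed, and condition on the eastern village being served. The probability of an eastern order in the first period rises from $1/2$ to $1$. All later conditional probabilities are unchanged. The policy of Step 4 simulates that first order if it does not occur and accepts every real eastern customer. It earns $\bar t/2$, and its decisions for different customers are independent.

**Table 1.** Expected profits in the example.

| $\bar t$ | Village fixed in advance | Optimal online policy | All arrivals known |
|---|---|---|---|
| 4 | 2 | 2.5 | 2.75 |
| 10 | 5 | 5.5 | 6.23 |
| 100 | 50 | 50.5 | 53.98 |

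The last column is $\mathbb E\max\{X,\bar t-X\}$, where $X$ is binomial with parameters $\bar t$ and $1/2$. The online decision carries one bit of information, and fixing it in advance costs half an order at every horizon.

## 6. Conclusions and Future Work

We have shown how to turn an offline DP for the delivery cost into an online pricing policy that is always feasible and loses an arbitrarily small amount per order and per visitor. For a fixed number of slots and fixed accuracy, the overhead is polynomial. Removing the loss per visitor makes it quasi-polynomial, and under Gap-ETH this is unavoidable for general programs. Under Assumption 3 and with a fixed number of slots, the results apply to vehicle routing with hard windows.

They also give some support to the use of independent sub-areas. With suitable boundary conditions, zones of logarithmically many orders suffice for near-optimality.

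The exponents in our running times are far too large for direct implementation, and we do not remove the exponential dependence on the number of slots. A practical variant could search over a restricted set of blueprints and solve the zones by existing approximate DP methods. On the theoretical side, it remains open whether $(\varepsilon,0)$-optimality is attainable in polynomial time in the plane with a fixed fleet and a fixed number of slots.

## Appendix A. Proof of Lemma 6

We solve an empirical version of (1) on demand, in the spirit of the sparse sampling method of Kearns et al. (2002). The bound (2) keeps the required sample small. All customers in this appendix belong to $A_z$.

### A.1. The algorithm

Put $L:=m\log(e^4\bar s/\kappa)$ and simulate $B:=\lceil L/(\kappa^2\Lambda_z)\rceil$ independent arrival sequences. Let $\hat\lambda_a$ be the fraction of them in which $a$ arrives. These are valid arrival probabilities.

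For $\mu\in\{\lambda,\hat\lambda\}$, let $W^\mu_t$ solve (1) with arrival probabilities $\mu$ and terminal cost $C_z$. Let $\phi^\mu_a(y)\in[0,1]$ be the corresponding value of $\Phi_a$ at the book $y$. The *$\mu$-greedy* policy uses the maximising charges. These objects are defined for all customers and all feasible books, whether or not they appear in the sample. The algorithm returns $\hat W_z:=W_1^{\hat\lambda}(\emptyset)$ and the $\hat\lambda$-greedy policy.

The number of sampled arrivals is a sum of independent indicators with mean at most $\bar L:=L/\kappa^2+m/\kappa$. It exceeds $4\bar L$ with probability at most $e^{(e-5)\bar L}\le e^{-2m}$. In that event, we close the zone.

Otherwise, evaluating $W^{\hat\lambda}_t(y)$ involves only extensions of $y$ by at most $m$ sampled customers. Their number is at most

$$(4e\bar L\bar s/m)^m=(\bar s/\kappa)^{O(m)}.$$

Each pricing decision needs $\bar s+1$ such evaluations. Since $\Lambda_z\ge\eta/|A|$, drawing the sample also fits within the stated running time.

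### A.2. The error bounds

Run the $\mu$-greedy policy under arrival probabilities $\mu'$. Let $y$ be its final book, and let $y_{<t}$ be the part booked before period $t$. Telescoping (1) shows that its expected profit is

$$W^\mu_1(\emptyset)-\mathbb E_y\,G(y),\qquad G(y):=\sum_t\sum_{a\in A_t}(\mu_a-\mu'_a)\,\phi_a^\mu(y_{<t}).$$

Here the sample is held fixed. Write $\bar G:=\mathbb E_yG(y)$.

For $(\mu,\mu')=(\lambda,\hat\lambda)$, optimality of $\hat W_z$ gives $\hat W_z\ge W_z-\bar G$. For $(\mu,\mu')=(\hat\lambda,\lambda)$, we have $J_z=\hat W_z-\bar G$. It therefore suffices to bound $\bar G$ in these two cases.

A book can occur only if all its customers arrive. By Jensen's inequality,

$$e^{\kappa B\bar G}\le\sum_y e^{\kappa BG(y)}\prod_{(a,s)\in y}\mu'_a, \tag{A.1}$$

where $y$ ranges over feasible books with at most one order per period. We take expectations over the sample term by term.

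Fix a period $t$ and numbers $\phi_a\in[0,1]$. For a single simulated sequence, let $X=\phi_a$ if $a\in A_t$ arrives, and let $X=0$ if no customer of the zone arrives. Since $e^u\le1+u+u^2$ for $|u|\le1$,

$$\mathbb E\,e^{\pm\kappa(X-\mathbb EX)}\le\exp\Big(\kappa^2\sum_{a\in A_t}\lambda_a\Big). \tag{A.2}$$

For fixed $y$, the quantity $e^{\kappa BG(y)}$ is a product of $B$ factors of this form per period.

*Case I: $(\mu,\mu')=(\hat\lambda,\lambda)$.* The numbers $\phi_a^{\hat\lambda}(y_{<t})$, $a\in A_t$, depend only on the samples of periods after $t$. We can therefore integrate out periods $1,2,\dots,\bar t$ in this order, each conditionally on the later ones. By (A.2), the term of $y$ in (A.1) has expectation at most

$$e^{\kappa^2B\Lambda_z}\prod_{(a,s)\in y}\lambda_a .$$

*Case II: $(\mu,\mu')=(\lambda,\hat\lambda)$.* The numbers $\phi_a^\lambda(y_{<t})$ are deterministic, so the expectation factorises over periods. If $y$ contains an order of $a\in A_t$, period $t$ carries the additional factor $\hat\lambda_a$. By symmetry, this can be replaced by the indicator that $a$ arrives in the first sequence. That sequence then contributes at most $e\lambda_a$, and (A.2) applies to the others. The term of $y$ has expectation at most

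$$e^{\kappa^2B\Lambda_z}\prod_{(a,s)\in y}e\lambda_a .$$

Feasible books have at most $m$ orders, and $\Lambda_z\le m/\kappa$. In both cases, therefore,

$$\mathbb E\,e^{\kappa B\bar G}\le e^{\kappa^2B\Lambda_z}\sum_{j=0}^m\frac{(e\bar s\Lambda_z)^j}{j!}\le e^{\kappa^2B\Lambda_z}\Big(\frac{e^2\bar s}\kappa\Big)^m .$$

Markov's inequality and $\kappa^2B\Lambda_z\ge L$ give $\Pr(\bar G>2\kappa\Lambda_z)\le e^{-2m}$. Adding the three failure probabilities proves the lemma. ∎

## Appendix B. Proof of Lemma 7

### B.1. The plane

We use the random dissection and patching method of Arora (1998), with the cost charged to the excess. Bounds in terms of excess for a single path are due to Chen and Har-Peled (2008) and Gottlieb et al. (2022). We need one hierarchy for several paths, so we give a full argument.

Number the customers. Consider the $p+1$ coordinate systems obtained by rotating through $2i\vartheta$, $0\le i\le p$, where $\vartheta:=\pi/(4(p+1))$. Let $\mathcal R$ contain the following non-empty sets:

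- the customers in a rectangle that is axis-parallel in one of these systems;
- the customers at one location whose numbers do not exceed a given value;
- the singletons.

There are $O(p|A|^4)$ such sets. By the triangle inequality, each path may be assumed to serve its interior customers at a common location consecutively. We treat them as a single stop.

*Choice of axes.* The line through two distinct endpoints makes an angle smaller than $\vartheta$ with an axis in at most one system. Choose a system in which this happens for none of the paths.

Consider a path from $u$ to $v$ with excess $\mathcal E$, and let $\mathcal E^{(1)}$ be its excess in the $\ell_1$ norm. This is twice the total distance that the path moves backwards, relative to $v-u$, in the two coordinates. A move that goes backwards in either coordinate makes an angle of at least $\vartheta$ with $v-u$. Its length thus exceeds its projection on that direction by at least a fraction $1-\cos\vartheta$ of its length. Over all moves, these differences are non-negative and sum to $\mathcal E$. Hence

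$$\mathcal E^{(1)}\le\frac{4\,\mathcal E}{1-\cos\vartheta}. \tag{B.1}$$

If $u$ and $v$ coincide, then $\mathcal E^{(1)}\le\sqrt2\,\mathcal E$ and (B.1) also holds.

*Random grids.* Let $L_0$ be less than half the smallest distance between distinct locations, and put $L_j:=2^jL_0$. The grid of level $0$ has side $L_0$ and a uniformly random offset. To obtain level $j+1$, keep either the even or the odd vertical lines of level $j$, each with probability $1/2$, and do the same for the horizontal lines.

Almost surely, no location lies on a grid line, no path meets a grid vertex, and some level has a square containing all locations. We stop at the first such level. All paths use the same grids.

*Patching.* Regard a path as a polygonal curve with marked stops, and fix an integer $w_0\ge36$. We process the levels in increasing order. While the curve crosses the boundary of some square of the current level $j$ more than $w_0$ times, we modify it as follows.

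Draw two rings very close to the boundary, one inside and one outside, and delete the parts of the curve between them. Add both rings and one short bridge joining them. Together with the remaining pieces of the curve, viewed as edges, this gives a connected graph.

Apart from the two ends of the curve, all odd-degree vertices lie on the connected subgraph formed by the rings and the bridge, and their number is even. Doubling a suitable set of edges of that subgraph makes their degrees even. An Euler trail is then a new curve from $u$ to $v$ through all stops.

This operation adds length at most $17L_j$. It removes more than $w_0$ crossings with the grid of level $j$. It creates at most $18$, because the outer ring has eight crossings, the bridge has one, and each is used at most twice. The number of crossings thus falls by at least $w_0/2$, and each level is completed after finitely many patches.

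*Added length.* Let $Y_j$ be the number of crossings with the grid of level $j$ before that level is processed, minus the number of its lines separating $u$ from $v$. Let $Y_j'$ be the same quantity afterwards. Both are non-negative, and the length added at level $j$ is at most

$$\frac{34}{w_0}L_j(Y_j-Y_j').$$

The curve obtained at level $j$ does not depend on which lines are retained at level $j+1$. Each line is retained with probability $1/2$, so the conditional expectation of $L_{j+1}Y_{j+1}$ is $L_jY_j'$. The expected additions therefore telescope to at most

$$\frac{34}{w_0}\,\mathbb E[L_0Y_0]=\frac{34}{w_0}\,\mathcal E^{(1)}.$$

Take $w_0\ge272p/(\zeta(1-\cos\vartheta))$. By (B.1), the expected added length is at most $\zeta\mathcal E/(2p)$. By Markov's inequality and a union bound, there is a choice of grids for which every path gains at most $\zeta$ times its own excess.

*Runs.* After level $j$ is processed, the stops in any square of that level lie on at most $w_0/2+1$ pieces of the curve inside the square. Trim each piece to the part between its first and last stop. The trimmed pieces have positive distance from all lines of higher levels. If later rings are drawn close enough to those lines, the trimmed pieces are never cut, although they may be reversed.

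Finally, join consecutive stops by straight segments, and sort the customers of each stop by their numbers. Each square has at most $w_0/2+1$ runs, and each union of two squares of one level has at most $w_0+2$.

Form the hierarchy by splitting squares first vertically and then horizontally, ignoring empty parts. A square of level $0$ contains at most one location. There we split off customers one at a time, in decreasing order of their numbers, which leaves at most one run per set. The lemma holds with $w=w_0+2$. ∎

### B.2. Road networks

For fixed treewidth at most $K$, a tree decomposition with bags of size at most $K+1$ can be found in linear time (Bodlaender, 1996). By duplicating bags, make it rooted and binary, and give each customer a leaf of her own whose bag contains her location. Let $\mathcal R$ consist of the non-empty sets of customers below the vertices of the tree. These sets form a hierarchy.

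Build a new network with a separate copy of every bag. Place each road in one bag containing both its ends, and join copies of the same vertex in adjacent bags by edges of length zero. Distances are unchanged, and at most $K+1$ edges leave the part of the new network below any tree vertex.

Expand a given path into a walk of the same length. Whenever an edge is used at least three times, delete two copies. Connectivity and degree parities are preserved. Hence there is an Euler trail with the same endpoints that visits every stop, is no longer than the path, and uses each edge at most twice.

Order the interior customers by their first visit on this trail. The trail enters or leaves the part below any tree vertex at most $2(K+1)$ times. The reordered path therefore has at most $w=K+2$ runs in each member of $\mathcal R$, and its excess has not increased. ∎
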